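# The Price of Side-Contract Proofness in Bandwidth Fee Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandwidth fee mechanism (BFM), introduced by Fassman, Kelkar, Marsh, and Wu (2026), charges users and pays $m$ validators with private costs to route each transaction through a source and $k$ attesters. They show that user truthfulness, validator truthfulness, and resistance to side contracts between one validator and one user are incompatible, and they keep the first two. We ask what can be achieved by relaxing user truthfulness instead, as first-price fee auctions do.

- If costs are unbounded, as in the original model, side-contract proofness is impossible on its own. So is resistance to pairs of validators, even when keys cannot be shared.
- Suppose costs are linear, unit costs lie in a known range $[\underline c,\bar c]$, and every validator can source one transaction. We give a BFM that is exactly incentive compatible for each validator and each validator–user pair. It uses off-path fines and the base fee $p^*=(2k+1)(\underline c+m(\bar c-\underline c))$.
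- This fee is optimal. Under these two guarantees, a lone user who is always served pays at least $p^*$ in expectation. If all bids fall short of $p^*$ by a constant fraction of the markup, service probabilities are exponentially small in $m$.
- For linear costs and unlimited capacities, we determine the optimal markup, up to a constant factor, when a side contract may gain $\varepsilon$.

## 1 Introduction

Fee design for blockchains involves a choice among incentive guarantees. With finite blocks, a transaction fee mechanism (TFM) cannot be both truthful for users and immune to side contracts between the miner and a user [CS23]. Deployed designs have favored collusion resistance: first-price auctions and EIP-1559 resist such contracts, although users sometimes gain by shading their bids [Rou21, CS23].

Fassman, Kelkar, Marsh, and Wu [FKMW26] carry this theory from computation to communication. In their bandwidth fee mechanisms, a planner assigns each transaction to $k+1$ validators, who spend $q=2k+1$ units of bandwidth to certify its availability. They prove that no non-trivial BFM is simultaneously incentive compatible for users (UIC), for single validators (1-VIC), and for validator–user pairs ($(1,1)$-SCP). They then construct a mechanism aimed at the first two properties.

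**The other side of the trade-off.** The TFM experience suggests that dropping UIC should restore side-contract proofness cheaply. However, a TFM has one miner, whereas a BFM user may strike a deal with any of $m$ validators, each with a private cost. This leads to our question.

> *Does a side-contract-proof BFM exist once UIC is relaxed, and how much must it charge?*

### 1.1 Our Contributions

Validator $i$ incurs cost $c_i\,g_i(\beta)$ for $\beta$ units of bandwidth, where the shape $g_i$ is public and the scalar $c_i$ is private. Costs are *linear* if $g_i(\beta)=\beta$. All our lower bounds allow randomized mechanisms.

**Impossibility with unbounded costs.** In the original model, relaxing UIC does not help.

**Theorem 1.1.** *Let the cost scalars range over $(0,\infty)$, with arbitrary shapes. No non-trivial BFM is $(1,1)$-SCP, and no non-trivial BFM is 2-VIC. Both statements hold even if the mechanism observes every data transfer and keys cannot be shared.*

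This strengthens both impossibility theorems of [FKMW26]. It removes UIC and 1-VIC from their Theorem 1.2. It also removes the transcript and key-sharing assumptions from their Theorem 1.1, so non-delegable receipts alone cannot restore exact coalition resistance.

**Shared-saving BFM.** A known cost range changes the answer. Let $c_i\in[\underline c,\bar c]$, and put
$$\Delta=\bar c-\underline c,\qquad p^*=q(\underline c+m\Delta).$$

> **Shared-Saving Mechanism (informal)**
>
> Choose the transactions and routes that maximize the bids net of the base fee $p^*$, plus the cost saved relative to the ceiling $\bar c$. Charge each served user the smaller of its bid and a clearing price. Pay every validator, including idle ones, its reported cost plus the *entire* amount by which low costs improved the objective.

**Theorem 1.2.** *Suppose costs are linear with scalars in $[\underline c,\bar c]$, and every capacity is at least $k+1$. The shared-saving mechanism, which fines validators only off the honest path, is individually rational, budget feasible, 1-VIC, and $(1,1)$-SCP. A user deviating alone gains at most $q\Delta\le p^*/m$. A lone user bidding at least $p^*$ is always served and pays $p^*$.*

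**Optimality of the price.** No transaction costs more than $q\bar c$ to route. The fee $p^*$ multiplies the uncertain part of this cost by the size of the validator set, and this is unavoidable.

**Theorem 1.3.** *Suppose costs are linear with scalars in $[\underline c,\bar c]$. Fix any capacities and any BFM that is 1-VIC and $(1,1)$-SCP.*

1. *If a lone bid is served with probability one under every cost vector, its expected payment is at least $p^*$.*
2. *If all $n$ bids are at most $q(\underline c+(1-\delta)m\Delta)$, where $0<\delta<1$, each is served with probability at most $31\,n\,m^3e^{-\delta^2(m-1)/2}$.*

Theorem 4.3 gives these bounds for arbitrary shapes. Theorem 4.4 shows that one cannot add exact UIC, a second colluding validator, or (for symmetric mechanisms) a second colluding user.

**Approximate side-contract proofness.** A BFM is *$\varepsilon$-SCP* if no validator–user pair gains more than $\varepsilon$. It has *markup* $z$ if a lone bid of $q\underline c+z$ is served with probability one under every cost vector.

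**Theorem 1.4.** *Suppose costs are linear with scalars in $[\underline c,\bar c]$, and capacities are known to be unlimited. Let $D=q\Delta$ and $\varepsilon>0$. Up to absolute constant factors, the least markup of a 1-VIC and $\varepsilon$-SCP BFM is*
$$D\cdot\min\Big\{m,\;1+\frac{D}{m^2\varepsilon}\Big\}.$$

### 1.2 Additional Related Work and Future Directions

**Transaction fee mechanisms.** Chung and Shi [CS23] derive zero miner revenue by comparing the incentives of a user with those of a coalition. We use the same device, but compare different coalitions with each other and also vary costs. Shi, Chung, and Wu [SCW23] show that, with UIC, the MPC-assisted model tolerates one colluding user but not two. Section 6 adapts their proportional auction and their analysis of approximate incentives.

Bahrani, Garimidi, and Roughgarden [BGR23] study a single block producer with private preferences. Their producer may subsidize bids below the base fee, at a bounded loss of user truthfulness, and our mechanism shares this feature. Garimidi, Heimbach, and Roughgarden [GHR25] propose equal revenue sharing among several producers who have no private costs. In our setting, equal profits turn out to be forced.

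**Bribes and teams.** Schummer [Sch00] shows that on rich domains, bribe-proofness makes an agent's utility independent of the others' types; see also [GH05, MPW15]. The 2-VIC part of Theorem 1.1 combines his argument with the fact that a route needs two validators. Our rewards are of Groves type [Gro73], and the base fee plays the role of Holmström's budget breaker [Hol82]. Theorem 1.3 resembles the vanishing provision of public goods in [MP90], but here it is driven by side contracts: without them, a price of $q\bar c$ suffices.

**Future directions.** We do not have a matching mechanism for non-linear shapes, or a version of Theorem 1.4 for private capacities. Our fine also falls on every member of a failed route. This is harmless in equilibrium, but it would hurt honest validators in the presence of Byzantine ones.

## 2 Technical Overview

**Equal profits.** A colluding user chooses its bid to maximize its own utility plus its partner's profit. If the truthful bid is optimal with every partner, then all validators' profits respond to that bid in the same way. All profits vanish when all bids are zero, so they are always equal.

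**Where the factor $m$ comes from.** A truthful validator's profit must rise with its own cost saving. Since profits are equal, everyone else's must rise too. Lowering all costs from $\bar c$ to $\underline c$ saves $q\Delta$ per transaction, and this saving is paid out $m$ times. A lottery can reduce the bill only if the service probability grows quickly with the bids. We express this as a differential inequality and integrate it up to the price $p^*$.

**Running example.** Let $m=3$, $k=2$, and $[\underline c,\bar c]=[1,2]$, so $q=5$ and $p^*=20$. A lone user bidding $30$ pays $20$. If all unit costs are $2$, the validators receive $10$ in total and the rest is burnt. If all unit costs are $1$, they are reimbursed $5$ in total, and each also receives the full saving of $5$. This exhausts the fee.

## 3 Models and Definitions

### 3.1 The Bandwidth Fee Game

We use the single-round planner model of [FKMW26]. Fix $1\le k<m$, and write $K=k+1$ and $q=2k+1$. A *route* consists of a source and $k$ other validators, the attesters. It loads the source with $K$ units and each attester with one.

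Receiving data costs bandwidth whether or not the recipient cooperates. Honest attesters sign only assigned transactions that they have received. A transaction is finalized when all members of its route do their part.

**Players.** Each user has a private value in $[0,\infty)$. Validator $i$ has a private capacity $\mathsf{cap}_i$ and a private scalar $c_i$. Its shape $g_i$ is strictly increasing with $g_i(0)=0$. True and reported scalars lie in a public interval $I$, which is either $(0,\infty)$ or $[\underline c,\bar c]$ with $0<\underline c<\bar c$. Capacities are finite except in Section 6. Utilities are quasi-linear, and exceeding one's capacity gives utility $-\infty$.

**Mechanisms.** A BFM chooses routes from the reports and bids, and then sets payments and rewards. Its rules are measurable and may be randomized. Rewards may be negative. We require:

- Assigned loads respect reported capacities.
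- Only finalized bids pay, and each pays between zero and its bid.
- In honest executions, each reward covers the reported cost, and total payments cover total rewards.

Our lower bounds need the last condition only in expectation, while our mechanisms satisfy it in every realization. A BFM is *trivial* if no honest execution routes a transaction with positive probability.

**Strategies and incentive compatibility.** A user may submit any number of bids, at most one of which carries its real transaction. The others are fake and have value zero. A validator may misreport its type, submit fake bids, and deviate during dissemination.

A BFM is incentive compatible for a coalition if, for all true types and with everyone else honest, no joint deviation raises the coalition's expected total utility. UIC concerns single users, and $j$-VIC concerns up to $j$ validators. The notion $(j,j')$-SCP concerns coalitions of between $1$ and $j$ validators with between $1$ and $j'$ users.

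### 3.2 Preliminaries

Fix the capacities. In the honest execution with bids $b$ and costs $c$, let $x_u$ be the probability that user $u$ is served, and let $\beta_i$ be the load of validator $i$. Put $\gamma_i=\mathbb E[g_i(\beta_i)]$, and let $U_u$ and $V_i$ be the expected utilities. The requirements above give
$$0\le U_u\le b_ux_u,\qquad V_i\ge0,\qquad \sum_iV_i\le\sum_ub_ux_u-\sum_ic_i\gamma_i.\tag{1}$$

**Fact 3.1 (Envelope formula [Mye81]).** *If $f(s)\ge f(s')+(s-s')h(s')$ for all $s,s'$ in an interval, then $h$ is non-decreasing and $f(s)-f(s')=\int_{s'}^sh$.*

In this case we say that $f$ has *slope* $h$. If a BFM is incentive compatible for a coalition, the coalition's honest utility has slope $x_u$ in $b_u$ for each member user $u$. It has slope $-\gamma_i$ in $c_i$ for each member validator $i$.

We also use a standard consequence of the theorems of Rademacher and Fubini. A Lipschitz function on a box obeys the chain rule almost everywhere on almost every line parallel to the all-ones vector $\mathbf 1$. The same holds on almost every ray from the origin.

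## 4 Limits of Coalition Resilience

No deviation in this section involves capacities, dissemination, or signing keys.

### 4.1 All Validators Earn the Same Profit

A *dummy* is an additional user whose value is held at zero. When a dummy is present, the vector $b$ and the index $u$ refer to the other $n\ge1$ users.

**Lemma 4.1.** *Let a BFM be $(1,1)$-SCP. Suppose that it is 1-VIC or that a dummy is present. Then:*

1. *$U_u$ does not depend on $c$.*
2. *$V_1=\dots=V_m$. Call this common profit $\Phi(b,c)$.*
3. *$\Phi$ has slope $-\gamma_i$ in $c_i$, and $\Phi+U_u$ has slope $x_u$ in $b_u$.*

*Proof.* The function $V_i$ has slope $-\gamma_i$ in $c_i$. This follows from 1-VIC, or from the coalition of $i$ with the dummy, whose utility is zero. The function $V_i+U_u$ has the same slope in $c_i$. Hence $U_u$ is constant in each $c_i$.

Both $V_i+U_u$ and $V_j+U_u$ have slope $x_u$ in $b_u$. Hence $V_i-V_j$ is constant in each $b_u$. At $b=0$, all $V_i$ vanish by (1). This proves the second item, and the third follows. ∎

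The equality of profits and the slope in $b_u$ used only $(1,1)$-SCP.

### 4.2 The Price Lower Bound

Assume the hypotheses of Lemma 4.1, and let $[\underline c,\bar c]\subseteq I$. Fix $\rho>0$ such that every capacity-respecting assignment of $N$ transactions has $\sum_ig_i(\beta_i)\ge\rho N$. Such a $\rho$ exists because there are finitely many load vectors. For linear costs we take $\rho=q$.

We also write $\underline c$ and $\bar c$ for the constant cost vectors. Put
$$D=\rho\Delta,\qquad X(b,c)=\sum_{u=1}^nx_u(b,c),\qquad F(b)=\Phi(b,\underline c)-\Phi(b,\bar c).$$
Note that $\rho X\le\sum_i\gamma_i$, and that $\Phi$ is Lipschitz and non-increasing in $c$.

For $y>0$, call $b$ *$y$-bounded* if every bid is at most $\rho\underline c+ymD$. For $0<w<\Delta$, let $C_w=t\mathbf 1+\xi$, where $t$ is uniform on $[\underline c,\bar c-w]$ and $\xi$ is independent and uniform on $[0,w]^m$.

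**Claim 4.2.**

- *(a) If $b$ is $y$-bounded, then $F(b)\le yD\,X(b,\underline c)$.*
- *(b) $X(b,\bar c)\le mF(b)/D$.*
- *(c) $\mathbb E\,X(b,C_w)\le F(b)/(\rho(\Delta-w))$.*

*Proof.* (a) By (1), $m\Phi(b,\underline c)\le(\max_ub_u-\rho\underline c)X(b,\underline c)$. Moreover, $\Phi(b,\bar c)\ge0$.

(b) Start at $\bar c$ and lower $c_i$ to $\underline c$. Since $\gamma_i$ is non-increasing in $c_i$, this raises $\Phi$ by at least $\Delta\gamma_i(b,\bar c)$. It raises $\Phi$ by at most $F(b)$. Now sum over $i$.

(c) For almost every $\xi$, the chain rule gives
$$\int_{\underline c}^{\bar c-w}\sum_i\gamma_i(b,t\mathbf 1+\xi)\,dt=\Phi(b,\underline c+\xi)-\Phi(b,\bar c-w\mathbf 1+\xi)\le F(b).$$
Divide by $\rho(\Delta-w)$ and average over $\xi$. ∎

**Theorem 4.3.** *Under the assumptions of this subsection:*

1. *If every $x_u(b,c)$ is independent of $c$, the expected total payment on $b$ is at least $\rho(\underline c+m\Delta)X$.*
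2. *If $b$ is $y$-bounded with $0<y<1$, then for all $u$ and all $c\in[\underline c,\bar c]^m$,*
$$x_u(b,c)\le31\,n\,m^3\,(ye^{1-y})^{m-1}.$$

*Proof.* For the first item, the expected total payment is $\sum_u(b_ux_u-U_u)$, which is independent of $c$ by Lemma 4.1. At $\underline c$ it must cover $\rho\underline cX+mF(b)$. Letting $w\to0$ in Claim 4.2(c) gives $F(b)\ge DX$, and the item follows.

For the second item, write $\varphi(y)=ye^{1-y}$ and $y_1=m/(m+1)$.

**A potential.** Let $C$ equal $\bar c$ with probability $1/m^2$, and $C_{\Delta/m^2}$ otherwise. Define
$$L(b)=\Phi(b,\underline c)-\mathbb E\,\Phi(b,C).$$
By monotonicity of $\Phi$ and Claim 4.2(b,c),
$$F/m^2\le L\le F,\qquad \mathbb E\,X(b,C)\le(1+1/m)F(b)/D.$$
Since $U_u$ does not depend on costs, we may replace $\Phi$ by $\Phi+U_u$ in the definition of $L$. Thus $L$ is Lipschitz, and almost everywhere
$$\partial L/\partial b_u=x_u(b,\underline c)-\mathbb E\,x_u(b,C).$$

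**Growth of the potential.** Let $b$ be $y_0$-bounded with $y_0\le y_1$. For $s\in[y_0,y_1]$, the vector $b(s)=b+(s-y_0)mD\,\mathbf 1$ is $s$-bounded. For almost every such $b$ and almost every $s$, Claim 4.2(a) gives
$$\frac{d}{ds}L(b(s))=mD\big(X(b(s),\underline c)-\mathbb E\,X(b(s),C)\big)\ge\Big(\frac ms-m-1\Big)F(b(s)).$$
The last coefficient is non-negative, so we may replace $F$ by $L$. Hence $s^{-m}e^{(m+1)s}L(b(s))$ is non-decreasing.

Claim 4.2(a) also gives $L(b(y_1))\le nD$. Therefore
$$L(b)\le nD\,(y_0/y_1)^m\,e^{m-(m+1)y_0}\le e\,nD\,\varphi(y_0)^m.$$
By continuity of $L$, this holds for every $y_0$-bounded $b$. Consequently,
$$F(b)\le e\,m^2nD\,\varphi(y_0)^m.\tag{2}$$

**From profits to probabilities.** If $y>y_1^2$, then $\varphi(y)^{m-1}\ge y_1^{2m}\ge e^{-2}$, and the claimed bound exceeds one. So assume $y\le y_1^2$.

Obtain $b'$ from $b$ by raising $b_u$ by $yD$. Then $b'$ is $y_0$-bounded for $y_0=y/y_1\le y_1$, and $\varphi(y_0)^m\le e\,\varphi(y)^m$.

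By Lemma 4.1, the integral of $x_u(\cdot,c)-x_u(\cdot,\bar c)$ from $b_u$ to $b'_u$ equals the increase of $\Phi(\cdot,c)-\Phi(\cdot,\bar c)$. This increase is at most $F(b')$. Using the monotonicity of $x_u$ in $b_u$, then Claim 4.2(b), and then (2),
$$x_u(b,c)\le x_u(b',\bar c)+\frac{F(b')}{yD}\le\frac{m+1}{y}\cdot\frac{F(b')}{D}\le\frac{m+1}{y}\,e^2m^2n\,\varphi(y)^m.$$
Finally, $\varphi(y)/y\le e$, and $e^3(m+1)\le31m$ for $m\ge2$. ∎

Theorem 1.3 follows by taking $\rho=q$, since $\varphi(1-\delta)\le e^{-\delta^2/2}$.

### 4.3 Impossibility with Unbounded Costs

*Proof of Theorem 1.1.* Fix the capacities.

**One validator and one user.** Let the BFM be $(1,1)$-SCP. Consider any bids $b$ and costs $c$ with a dummy present. Choose $\underline c\le\min_ic_i$ and any $y\in(0,1)$. For large $\bar c$, the vector $b$ is $y$-bounded and $c\in[\underline c,\bar c]^m$, so Theorem 4.3 applies.

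Since $y$ is arbitrary and $m\ge2$, we get $x_u(b,c)=0$ for all $u$. By (1), every validator earns zero whenever a dummy is present.

If the BFM is non-trivial, then $\gamma_i(b,c)>0$ for some bids $b$, costs $c$, and validator $i$. Consider the world with these users and an additional dummy, in which $i$ has true scalar $c_i/2$. Honestly, $i$ and the dummy earn zero. If the dummy withholds its bid and $i$ reports $c_i$, they earn
$$V_i(b,c)+\tfrac12c_i\gamma_i(b,c)>0.$$
This contradicts $(1,1)$-SCP.

**Two validators.** Let the BFM be 2-VIC. For $i\ne j$, both $V_i$ and $V_i+V_j$ have slope $-\gamma_i$ in $c_i$. So $V_j$ does not depend on $c_i$.

Set $c_i=t$ for all $i\ne j$, and let $\theta$ be the probability that some transaction is routed. Every route contains a validator other than $j$, so (1) gives
$$t\,\theta\min_ig_i(1)\le\sum_ub_u,\qquad V_j\le\theta\sum_ub_u.$$
Letting $t\to\infty$ shows that $V_j\equiv0$. Its slope $-\gamma_j$ then vanishes throughout $(0,\infty)$. This holds for every $j$, so the BFM is trivial. ∎

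### 4.4 Stronger Guarantees Remain Impossible

Following [SCW23], call a BFM *symmetric* if permuting the bids leaves unchanged the distribution of the multiset of triples (bid, served or not, payment). This allows arbitrary tie-breaking.

**Theorem 4.4.** *Let $I=[\underline c,\bar c]$, with arbitrary shapes. A 1-VIC and $(1,1)$-SCP BFM is trivial if it is also (i) UIC, or (ii) $(2,1)$-SCP, or (iii) symmetric and $(1,2)$-SCP.*

*Proof.* In case (i), $U_u$ has slope $x_u$ in $b_u$. In case (ii), so does $2\Phi+U_u$. Comparing with $\Phi+U_u$ shows that $\Phi$ is constant in $b$, and hence zero.

By Claim 4.2(b), nobody is served at $\bar c$. So $U_u=0$ there, and therefore at every $c$. Thus $\Phi+U_u\equiv0$, and its non-negative slope $x_u$ vanishes.

In case (iii), fix the costs. The coalitions $\{i,u\}$ and $\{i,u,u'\}$ have the same slope in $b_u$, so $U_{u'}$ does not depend on $b_u$. By symmetry, with $n$ users we have $U_u=f_n(b_u)$ for a single function $f_n$. At most $\sum_i\mathsf{cap}_i$ transactions can be served, so the profile $(v,\dots,v)$ gives $f_n(v)\le v\sum_i\mathsf{cap}_i/n$.

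Let $b^j$ be $b$ followed by $j$ zero bids. The quantity $\Phi(b^j)+U_u(b^j)$ does not increase with $j$, because $\{i,u\}$ could inject a zero bid. It does not decrease either, because $\{i,u\}$ together with the last zero-value user could withhold that user's bid.

Since $U_u(b^j)\to0$, this quantity equals $\Psi(b):=\lim_j\Phi(b^j)$ for all $u$ and $j$. Hence $\Psi$ is Lipschitz and has slope $x_u(b^j)$ in $b_u$, for every $j$.

Applying (1) to $b^j$ and letting $j\to\infty$ gives $m\Psi\le b\cdot\nabla\Psi$ almost everywhere. Integrating along rays and using continuity, $\Psi(tb)\ge t^m\Psi(b)$ for $t\ge1$. But $\Psi(tb)\le t\sum_ub_u$ and $m\ge2$. So $\Psi\equiv0$, and every $x_u$ vanishes. ∎

## 5 Shared-Saving Mechanism

In this section, costs are linear, $I=[\underline c,\bar c]$, and all true capacities are at least $K$. We write $D=q\Delta$ and $p=p^*=q\underline c+mD$. In particular, $p\ge2D$.

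### 5.1 The Mechanism

Let $\lambda(d)=d+k\lceil d/K\rceil$. Validator $i$ has $\ell_i$ *slots*, where $\ell_i$ is the largest integer with $\lambda(\ell_i)\le\mathsf{cap}_i$. A *plan of size $N$* is an integer vector $d$ with
$$0\le d_i\le\min\{N,\ell_i\},\qquad\sum_id_i=KN.$$
Let $T$ be the largest size of a plan. Under honest reports every $\ell_i\ge1$, so $T\ge1$.

**Lemma 5.1.** *Every plan of size $N$ is realized by a lottery over assignments of $N$ transactions such that, for all $i$:*

- *$\mathbb E\,\beta_i=qd_i/K$;*
- *$\beta_i\le\lambda(d_i)\le Kd_i$ always;*
- *$\beta_i=\lambda(d_i)$ with probability at least $1/K$.*

*Proof.* We first apply McNaughton's wrap-around rule [McN59]. List each validator $i$ in $d_i$ consecutive positions, and give position $j$ to transaction $j\bmod N$. Since $d_i\le N$, each transaction receives $K$ distinct validators.

In the resulting bipartite graph, split validator $i$ into $\lfloor d_i/K\rfloor$ vertices of degree $K$ and at most one of smaller degree. By König's theorem, a bipartite graph of maximum degree $K$ has a proper edge coloring with $K$ colors. Each transaction sees every color once. Choose a color uniformly, and let its edges designate the sources.

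Validator $i$ is then a source $\lfloor d_i/K\rfloor$ or $\lceil d_i/K\rceil$ times. The mean is $d_i/K$, and the latter value has probability at least $1/K$. Its load is $d_i$ plus $k$ times this number. ∎

The *saving* of a plan is
$$\mathrm{sav}(d;c)=\frac qK\sum_i(\bar c-c_i)d_i.$$
Let $S(N)$ be the largest saving of a plan of size $N$.

**Lemma 5.2.** *Plans of all sizes $0,\dots,T$ exist, $S(0)=0$, and $0\le S(N+1)-S(N)\le D$ for $N<T$.*

*Proof.* A plan of size $N+1$ has at least $K$ positive entries, and at most $K$ entries equal to $N+1$. Decrease $K$ positive entries by one, including all those equal to $N+1$. This gives a plan of size $N$ and loses at most $D$ of the saving.

Conversely, if $N<T$ then $\sum_i\min\{N+1,\ell_i\}\ge K(N+1)$. So any plan of size $N$ can be raised entrywise to a plan of size $N+1$. ∎

Sort the bids as $b_{(1)}\ge\dots\ge b_{(n)}$, and set $b_{(j)}=0$ for $j>n$. Define
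$$W=\max_{0\le N\le\min\{n,T\}}\Big(\sum_{j\le N}(b_{(j)}-p)+S(N)\Big),\qquad W_0(b;T)=\sum_{j\le T}(b_{(j)}-p)^+.$$

> **Shared-Saving Mechanism**
>
> - **Allocation.** Let $N$ be the largest maximizer in $W$. Route the $N$ highest bids by applying Lemma 5.1 to a plan with saving $S(N)$.
> - **Payment.** Let $\pi=\max\{p,b_{(T+1)}\}$. Each finalized bid $b_u$ pays $\min\{b_u,\pi\}$.
> - **Reward.** Let $\Phi=W-W_0(b;T)$. Validator $i$ receives $c_i\beta_i+\Phi$. However, if a transaction whose route contains $i$ is not finalized, then $i$ instead pays the fine $\Lambda=2KNB$, where $B=\max\{p,b_{(1)}\}$.

Since $S$ is non-decreasing, each of the $T$ highest bids is routed if it is at least $p$. In particular, every bid above $\pi$ is routed. So the surplus of any bid, measured at face value, is $(b_u-\pi)^+$. The definitions and Lemma 5.2 also give
$$0\le\Phi\le S(N)\le DN.\tag{3}$$

**Lemma 5.3.** *For every set $Q$ of bids,*
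$$W_0(b\setminus Q;T)\le W_0(b;T)-\sum_{u\in Q}(b_u-\pi)^+,$$
*with equality if $|Q|=1$.*

*Proof.* Every bid satisfies $(b_u-p)^+\le(\pi-p)+(b_u-\pi)^+$. Hence
$$W_0(b\setminus Q;T)\le T(\pi-p)+\sum_{u\notin Q}(b_u-\pi)^+.$$
By the choice of $\pi$, this is an equality for $Q=\emptyset$. The first assertion follows.

Now remove a single bid. If it is among the top $T$ and exceeds $p$, it is replaced by $b_{(T+1)}$, and $W_0$ falls by $b_u-\pi\ge0$. Otherwise $b_u\le\pi$ and $W_0$ is unchanged. ∎

**Lemma 5.4.** *In every honest realization, the mechanism is individually rational and budget feasible.*

*Proof.* Individual rationality follows from Lemma 5.1 and $\Phi\ge0$. Write $S=S(N)$. By Lemma 5.3 applied to all bids, the revenue is at least
$$\sum_{j\le N}b_{(j)}-W_0(b;T)=pN-(S-\Phi).$$
Since $\beta_i\le Kd_i\le m\cdot qd_i/K$, we have
$$\sum_i(c_i-\underline c)\beta_i\le m\cdot\frac qK\sum_i(c_i-\underline c)d_i=m(DN-S).$$
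The total reward is therefore at most
$$q\underline cN+m(DN-S)+m\Phi=pN-m(S-\Phi).$$
By (3), this is at most the revenue. ∎

### 5.2 Incentive Compatibility of the Shared-Saving Mechanism

**Lemma 5.5.** *With bids and costs fixed, $\Phi$ and each $(b_u-\pi)^+$ are non-decreasing in every $\ell_i$.*

*Proof.* Raising $\ell_i$ weakly increases $T$ and $S$, say to $\hat T$ and $\hat S$, and weakly decreases $\pi$. This proves the second assertion.

Let $h$ be the number of bids that are at least $p$. If $T\ge h$, then $W_0$ is unchanged and $W$ does not decrease. If $T<h$, the old value of $\Phi$ is $S(T)$, and the new value is at least $\hat S(\min\{\hat T,h\})\ge\hat S(T)\ge S(T)$. ∎

**Lemma 5.6.** *The mechanism is $(1,1)$-SCP and 1-VIC.*

*Proof.* Consider validator $i$, with true scalar $c_i$ and $\ell_i$ true slots, and user $u$ with value $v$. Their honest utility is $\Phi+(v-\pi)^+$.

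By averaging, we may fix their reported scalar $c_i'$, their reported slot count $\ell_i'$, and their set $Q$ of bids. Primes denote the resulting quantities, and $d'$ is the chosen plan. Let $\chi\in\{0,1\}$ indicate whether the real transaction of $u$ is routed. For each outcome of the lottery, define
$$Z=v\chi-\sum_{f\in Q\text{ routed}}\min\{b'_f,\pi'\}+(c_i'-c_i)\beta_i+\Phi'.$$
This is the coalition's utility if it carries out its assignment, ignoring its capacity. By (3), together with $|c_i'-c_i|\beta_i\le DN'$ and $2D\le B'$,
$$v\chi-2N'B'\le Z\le v\chi+N'B'.\tag{4}$$

**Deviations during dissemination.** Suppose all transactions whose routes contain $i$ are finalized. The other validators are honest, so $i$ has spent at least $\beta_i$, and all remaining routes are finalized too. The coalition then earns at most $Z$.

Otherwise $i$ is fined, and the coalition earns at most $v\chi-\Lambda'$. By (4), this is also at most $Z$.

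**Plans that exceed the true slots.** Suppose $d_i'>\ell_i$, so that $N'\ge1$. With probability at least $1/K$, the load of $i$ is $\lambda(d_i')>\mathsf{cap}_i$, and $i$ either crashes or is fined. By (4), the expected utility is at most
$$v+N'B'-\Lambda'/K\le v-B'.$$
If $v\le B'$, this is non-positive. If $v>B'$, then $v$ is the highest honest bid, and $T\ge1$ implies $\pi\le B'$. In both cases the deviation does not pay.

**Plans within the true slots.** Suppose $d_i'\le\ell_i$. Let double primes refer to the execution with true bids and costs in which $i$ has $\min\{\ell_i,\ell_i'\}$ slots. Then $d'$ is a plan in that execution, and $T''\le T'$. Substituting the definition of $\Phi'$ and $\mathbb E\,\beta_i=qd_i'/K$ gives
$$\mathbb E\,Z=\Big[\sum_{\text{routed bids}}(\text{true value}-p)+\mathrm{sav}(d';c)\Big]-\Big[W_0(b';T')-\sum_{f\in Q}(b'_f-\pi')^+\Big].$$

Suppose $j$ of the routed bids are fake. They contribute $-jp$ to the first bracket, while Lemma 5.2 gives $\mathrm{sav}(d';c)\le S''(N'-j)+jD$. Since $p\ge D$, the first bracket is at most $W''$.

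By Lemma 5.3, the second bracket is at least
$$W_0(b_{-u};T')\ge W_0(b_{-u};T'')=W_0(b;T'')-(v-\pi'')^+.$$
Hence $\mathbb E\,Z\le\Phi''+(v-\pi'')^+$. By Lemma 5.5, this is at most the honest utility.

The same argument, with the user absent and $v=0$, proves 1-VIC. ∎

**Lemma 5.7.** *A user deviating alone gains at most $D$. It gains nothing if at least $T$ other bids are at least $p$.*

*Proof.* Let $a$ be the $T$-th highest of the other users' bids, or zero if there are fewer than $T$. The honest utility is $(v-\max\{p,a\})^+$.

Suppose the real transaction is routed after a deviation. Its bid is among the top $T$, so both this bid and $\pi'$ are at least $a$. The bid is also at least $p-D$, since otherwise dropping the lowest routed bid would raise the objective, by Lemma 5.2. So the user pays at least $\max\{p-D,a\}$, and both assertions follow. ∎

A lone bid of at least $p$ is routed and pays $\pi=p$. Together with Lemmas 5.4, 5.6, and 5.7, this proves Theorem 1.2.

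### 5.3 Throughput and Polynomial-Time Implementation

Plans spread the source role evenly, which may reduce throughput. Let $\mathrm{OPT}$ be the largest number of transactions in any capacity-respecting assignment.

**Proposition 5.8.** *If every capacity is at least $q$, then $T\ge\lfloor\mathrm{OPT}/3\rfloor$.*

*Proof.* Loads are integers, so we may write $\mathsf{cap}_i=qt+r$ with integers $t\ge1$ and $0\le r<q$. Then $\ell_i=Kt+(r-k)^+\ge\mathsf{cap}_i/3$.

In an optimal assignment, validator $i$ lies on at most $\min\{\mathrm{OPT},3\ell_i\}$ routes. Hence $\sum_i\min\{1,\ell_i/N\}\ge K$ for $N=\mathrm{OPT}/3$, and so for every smaller $N>0$. For integer $N$, this inequality says that a plan of size $N$ exists. ∎

The mechanism runs in polynomial time. The value $T$ is found by binary search on the last inequality. A plan attaining $S(N)$ fills validators in order of increasing cost, each up to $\min\{N,\ell_i\}$. Bipartite edge coloring also takes polynomial time.

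## 6 Approximate Side-Contract Proofness

We now prove Theorem 1.4. Costs are linear, capacities are unlimited, and $D=q\Delta$.

### 6.1 Upper Bound

The shared-saving mechanism, with $T=\infty$ and $\pi=p$, has markup $mD$. It remains to achieve markup $D+R$, where $R=D^2/(2m^2\varepsilon)$. We use a shifted version of the proportional auction of [SCW23].

Serve each bid $b$ independently with probability
$$x(b)=\min\{1,(b-q\bar c)^+/R\},$$
using a uniformly random route. If finalized, the bid pays $q\bar c+\frac12\min\{b-q\bar c,R\}$. Ignore cost reports, pay validators $\bar c$ per unit, and fine failed routes as in Section 5. This mechanism is individually rational and budget feasible, and its markup is $D+R$.

As in Lemma 5.6, the fine makes deviations during dissemination unprofitable. Validator $i$ expects a profit of $a=(\bar c-c_i)q/m\le D/m$ per routed transaction. This is less than the fee, so fake bids lose money and the mechanism is 1-VIC.

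Let $U(b)=\int_0^bx$. If a user of value $v$ bids $b$, then together with validator $i$ it earns
$$(v+a-b)x(b)+U(b)\le U(v+a),$$
by convexity of $U$. The pair's gain is therefore at most
$$U(v+a)-U(v)-a\,x(v)\le\frac{a^2}{2R}\le\varepsilon.$$
Taking $a=0$ shows that this mechanism is also exactly UIC.

### 6.2 Lower Bound

Let a 1-VIC and $\varepsilon$-SCP BFM have markup $z$, and consider a lone bid $v=q\underline c+z$. By (1), we have $z\ge D$, and $\sum_iV_i(v,c)\le z$ for all $c$. We may assume $\varepsilon\le z$, since otherwise $D^2/(m^2\varepsilon)\le D$ and the bound $z\ge D$ suffices.

**Profits are nearly equal.** Fix $c$, and split $[q\underline c,v]$ into $J$ equal steps with endpoints $s_0<\dots<s_J$. Let $U$ and $x$ denote the user's utility and service probability. By $\varepsilon$-SCP, for every $i$, the increase of $V_i+U$ over step $j$ lies between
$$\frac zJ\,x(s_{j-1})-\varepsilon\qquad\text{and}\qquad\frac zJ\,x(s_j)+\varepsilon.$$
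At $s_0=q\underline c$, all $V_i$ vanish by (1). Summing over the steps gives $|V_i(v,c)-V_1(v,c)|\le z/J+2J\varepsilon$. With $J=\lceil\sqrt{z/(2\varepsilon)}\,\rceil$, this is at most
$$\eta:=5\sqrt{\varepsilon z}.$$

**Profits absorb the saving.** Let $w=\Delta/2$. For $t\in[\underline c,\underline c+w]^m$, let $\bar V(t)$ and $\bar\gamma_i(t)$ be the averages of $V_1(v,\cdot)$ and $\gamma_i(v,\cdot)$ over the box $\prod_j[t_j,t_j+w]$.

The function $\bar V$ is Lipschitz. Almost everywhere, $w\,\partial\bar V/\partial t_i$ is the difference between the averages of $V_1$ on the two faces of the box in direction $i$. Replacing $V_1$ by $V_i$ changes this difference by at most $2\eta$, and $V_i$ has slope $-\gamma_i$ by 1-VIC. Hence
$$\partial\bar V/\partial t_i\le-\bar\gamma_i+2\eta/w.$$
The bid is always served, so $\sum_i\bar\gamma_i=q$. Integrating in direction $\mathbf 1$, and using continuity and $\bar V\ge0$, gives $\bar V(\underline c)\ge D/2-2m\eta$.

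On the other hand, $mV_1\le z+m\eta$ everywhere. Therefore
$$z\ge m\big(D/2-(2m+1)\eta\big).$$
So either $z\ge mD/4$, or $\eta\ge D/(10m)$. In the second case, $z\ge D^2/(2500\,m^2\varepsilon)$. Together with $z\ge D$, this proves Theorem 1.4. ∎
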